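# The entropy of sample space reducing processes – binomials, radicals and the limits of closed forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample space reducing (SSR) process descends a finite acyclic network and is restarted from a single bottom state. Each new state is drawn from prior weights restricted to the current sample space. For the complete staircase, Thurner, Corominas-Murtra and Hanel found that the multiplicity of a histogram is a product of binomials, which gives an explicit maxent entropy. We ask how far this extends. For *arbitrary networks* we show that the algebraic degree of the maxent equations is a product of matroid beta invariants. The multiplicity is a product of binomials exactly when the bipartite graph of allowed jumps is doubly chordal. Otherwise the entropy is not even a finite combination of terms $\ell\log\ell$ with affine $\ell$. For *staircases with bounded drop* and unrestricted restart we decide when the entropy has a closed form in roots, exponentials and logarithms. Forbidding just the jump from top to bottom of a staircase with seven or more states already rules one out. Finally, the complete staircase is the only network that has a closed form after each state is replaced by a staircase of six or more steps.

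## I. Introduction

Boltzmann obtained entropy by counting the sequences that share a histogram. For independent trials the count is a multinomial coefficient, and Stirling's formula turns it into $H(p)=-\sum_i p_i\log p_i$. Thurner, Corominas-Murtra and Hanel [1] argue that for history-dependent processes the count has to be redone for each class of processes. One of their examples is the sample space reducing (SSR) *staircase* [2]. A ball on step $i>1$ jumps to any lower step, and from step $1$ it is restarted anywhere. The multiplicity and the entropy of the maximum entropy principle (MEP) are

$$
M(k)=\prod_{i=2}^W\binom{k_1}{k_i},\qquad
S_{\rm MEP}(p)=\sum_{i=2}^W\big[p_1\log p_1-p_i\log p_i-(p_1-p_i)\log(p_1-p_i)\big]. \tag{1}
$$

Hanel and Thurner extended this to staircases with arbitrary driving [3]. SSR processes are also defined on acyclic networks [4]. We determine which networks admit a formula like (1), and show that very small changes to the staircase leave no closed form at all.

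The closest earlier results come from algebraic statistics. Coons and Sullivant [5] proved that a two-way independence model with structural zeros has a rational maximum likelihood estimate exactly when its bipartite graph is doubly chordal. For generic exponents, the beta invariant counts the critical points of a product of powers of linear forms [6]. It also gives the likelihood degree of scaled independence models [7]. Galois groups were used in [8] to rule out formulas for likelihood estimates.

In [5, 7] the row sums and column sums of a table vary independently. In a process, every state is left as often as it is entered, so the two coincide. This can lower the degree and create new formulas, as we show in Section II B. Our main point is that the degree does not drop for SSR processes. The impossibility results below rest on this.

We use the following notation. A *network* has states $1,\dots,W$ and nonempty sample spaces $\Omega_i$, with $\Omega_i\subseteq\{1,\dots,i-1\}$ for $i>1$. The restart set $\Omega_1$ is arbitrary, provided every state can be reached from state 1. Up to numbering, this is a strongly connected digraph in which every cycle passes through 1. Given priors $q_j>0$, the process jumps from $i$ to $j\in\Omega_i$ with probability $q_j/Q_i$, where $Q_i=\sum_{j\in\Omega_i}q_j$. The *jump graph* $B$ is the bipartite graph with one row vertex and one column vertex for each state, in which row $i$ is joined to column $j$ when $j\in\Omega_i$.

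Section II computes the algebraic degree for every network, and Section III classifies the networks with a product formula. Sections IV and V decide when a closed form exists, for staircases with bounded drop and for composed processes. Section VI concludes.

### A. Three kinds of formula

#### 1. Product formulas

A *run* leads from a restart to the next visit of state 1. We identify it with its set of states and with its histogram $\rho\in\{0,1\}^W$, so $\rho_1=1$. Put $R(z)=\sum_\rho z^\rho$. A path of complete runs with histogram $k$ has probability $\prod_i(q_i/Q_i)^{k_i}$. The number $M(k)$ of such paths is the coefficient of $z^k$ in $R(z)^{k_1}$.

Let $D$ be the linear span of the runs, $\mathcal C$ the cone they generate, and $\mathcal C^\circ$ its relative interior. Since $M(nk)$ is a sum of polynomially many multinomial coefficients, Stirling's formula gives

$$
S(k):=\lim_{n\to\infty}\frac1n\log M(nk)=k_1\max\Big\{H(\pi):\ k_1\sum_\rho\pi_\rho\,\rho=k\Big\}. \tag{2}
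$$

Here $k\in\mathcal C^\circ$ is an integer combination of runs, and $\pi$ is a distribution on runs. The right side defines $S$ on $\mathcal C\setminus\{0\}$, and $S_{\rm MEP}(p)=S(p)$.

We use standard facts about finite exponential families [9]. The maximizer $\pi(k)$ is unique and continuous on $\mathcal C\setminus\{0\}$. On $\mathcal C^\circ$ it is analytic, and it is characterized by

$$
\pi_\rho=z^\rho,\qquad R(z)=1,\qquad k=k_1\sum_\rho z^\rho\rho \tag{3}
$$

with $z$ positive. Differentiating $S=-\sum_i k_i\log z_i$ in the direction of a run gives

$$
\partial_\rho S=-\log\pi_\rho. \tag{4}
$$

Every positive $z$ with $R(z)=1$ has the form $z_i=q_i/Q_i$; see (6) below. The process with these priors has independent runs with law $\pi$. Its stationary distribution $p$ is proportional to $k$, and its information rate is $p_1H(\pi)=S(p)$. Our results therefore apply equally to the information rate as a functional of $p$. Recovering $q$ from $p$ is the steady-state inversion problem of [10].

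A *product formula* expresses $M(k)$, for all attainable $k$, as a fixed product of binomials whose entries are integer linear forms in $k$. The entropy is of *Shannon type* if

$$
S(p)=\ell_0(p)+\sum_a c_a\,\ell_a(p)\log\ell_a(p)
$$

with finitely many constants $c_a$ and affine forms $\ell_a$.

#### 2. Closed forms

Let $F$ be the field of complex rational functions on $D$. The entropy has a *closed form* if, near some point of $\mathcal C^\circ$, it lies in a field obtained from $F$ by finitely many adjunctions of exponentials and logarithms. This allows complex constants and nested radicals. It does not allow implicit solutions of polynomial equations.

#### 3. Algebraic equations

The $\pi_\rho$ in (3) range over a variety of dimension $\dim D-1$, so they are algebraic over $F$. Let $K$ be the field they generate over $F$. We call $d=[K:F]$ the *degree* of the process. The Galois group $G$ of the normal closure of $K/F$ is a transitive group on $d$ letters.

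These notions depend only on the set of runs, up to linear isomorphism. They therefore apply to a *face*, meaning the set of runs on a nonzero face of $\mathcal C$. We obtain faces by *deleting* states ($k_i=0$) and by *forcing* states ($k_i=k_1$). The following classical facts are proved in Appendix A.

**Lemma 1.**

1. The entropy has a closed form if and only if $G$ is solvable.
2. The group of a face is a quotient of a subgroup of $G$.
3. If $d=5$ and some face has degree 3, or $d=7$ and some face has degree 4, then $G$ is not solvable.

### B. The beta invariant

Let $C$ be a connected component of $B$. Its columns and rows give linear forms $q_j$ and $Q_i$, which define a connected matroid. An induced subgraph of $C$ gives a minor of this matroid. Write $\beta(C)$ for Crapo's beta invariant of the matroid. Write $U_C$ for the complement of the hyperplanes $q_j=0$ and $Q_i=0$ in the projective space of the column variables of $C$. We use these known facts [6, 11, 12].

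- **(B1)** The Euler characteristic satisfies $|\chi(U_C)|=\beta(C)$.
- **(B2)** If $e$ is neither a loop nor a coloop of a matroid $\mathcal M$, then $\beta(\mathcal M)=\beta(\mathcal M\setminus e)+\beta(\mathcal M/e)$. For a connected graph with chromatic polynomial $P$, one has $\beta=|P'(1)|$.
- **(B3)** A connected matroid with at least two elements has $\beta\ge1$, with equality exactly when it has no minor $U_{2,4}$ or $M(K_4)$. Its series and parallel extensions have the same $\beta$.

We also use Huh's theorem [13]. Let $Y$ be a smooth irreducible closed subvariety of a complex torus. Then a generic invariant 1-form on the torus, restricted to $Y$, has exactly $|\chi(Y)|$ zeros.

## II. The degree of SSR processes

### A. The degree formula

**Theorem 1.** For every network,

$$
d=\prod_C\beta(C), \tag{5}
$$

where $C$ ranges over the components of the jump graph.

*Proof.* Let $T=(\mathbb C^*)^W$, and let $T_0$ be the subgroup on which $t^\rho=1$ for all runs. Put $V=\{z\in T:R(z)=1\}$ and $\bar V=V/T_0$.

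Every run contains state 1 exactly once, so $R=z_1\tilde R(z_2,\dots,z_W)$. Thus $V$ is the graph $z_1=1/\tilde R$. It follows that $\bar V$ is a smooth irreducible hypersurface in the torus $T/T_0$.

The invariant forms on $T/T_0$ are $\sum_i k_i\,{\rm d}\log z_i$ with $k\in D\otimes\mathbb C$. Such a form vanishes on the tangent space of $\bar V$ at $z$ exactly when it is proportional to ${\rm d}R$. This is the last equation in (3). The solutions $(z,k)$ therefore form the irreducible variety $\bar V\times\mathbb C$, with coordinates $(z,k_1)$.

This variety has dimension $\dim D$, and the positive solutions project onto $\mathcal C^\circ$. Hence they are Zariski dense in it, and its function field is $K$. Huh's theorem gives $d=|\chi(\bar V)|$.

To compute $\chi(\bar V)$, define for $z\in V$ recursively

$$
Q_1=1,\quad q_1=z_1,\qquad Q_i=\sum_{j\in\Omega_i}q_j,\quad q_i=z_iQ_i\quad(i=2,\dots,W). \tag{6}
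$$

Then $q_i$ is the sum of the monomials of all descents from $i$ to 1. In particular $\sum_{j\in\Omega_1}q_j=R=Q_1$. Any two descents from $i$ can be completed to runs by the same initial part. Hence each $t\in T_0$ multiplies all monomials of $Q_i$ by a common factor.

For $i>1$, let $V_i\subset V$ be the set on which $Q_i=0$ and $Q_j\ne0$ for $j<i$. It is invariant under $T_0$. It is also invariant under rescaling $z_i$, because on $V_i$ this changes none of the quantities in (6). State $i$ lies on a run, so the resulting action of $\mathbb C^*$ on $V_i/T_0$ is free. Therefore $\chi(V_i/T_0)=0$.

Let $V^\circ$ be the rest of $V$. The recursion (6) identifies $V^\circ$ with the set of $q$ for which all $q_j$ and $Q_i$ are nonzero and $Q_1=1$. The inverse map is $z_i=q_i/Q_i$.

We claim that two such vectors give the same point of $\bar V$ exactly when they are proportional on each component of $B$. If they are, all ratios $q_j/Q_i$ with $j\in\Omega_i$ agree, and each $z^\rho$ is a product of such ratios. Conversely, an element of $T_0$ multiplies $q_j$ and $Q_i$ by the same factor whenever $j\in\Omega_i$.

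We thus have a bijective morphism $\prod_CU_C\to V^\circ/T_0$. Additivity of $\chi$ and (B1) give (5). ∎

### B. Why descent matters

The proof uses the fact that every cycle passes through one state. Without this, the formula can fail.

Take three states, each of which can jump to the other two. The jump graph is a hexagon, with $\beta=3$. The chain is reversible, however, so its stationary flows are $f_{12}=f_{21}=(p_1+p_2-p_3)/2$, and similarly for the other pairs. The transition probabilities are thus rational in $p$, and the information rate $-\sum f_{ij}\log(f_{ij}/p_i)$ is of Shannon type. So the negative results of [5] do not by themselves carry over to processes.

## III. SSR processes with a product formula

### A. Splitting a network

For every network and every attainable $k$,

$$
M(k)=\text{coefficient of }q^k\text{ in }\prod_iQ_i^{k_i}. \tag{7}
$$

This follows from the classical encoding of a path by the ordered list of successors of each state [14]. The coefficient counts families of lists in which list $i$ has $k_i$ entries from $\Omega_i$, and $j$ occurs $k_j$ times in total. Follow the lists from state 1. The walk can stop only at state 1, once its list is exhausted. Any unused entries would form a digraph with equal in- and out-degrees that avoids state 1. It would contain a cycle, so there are no unused entries.

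The right side of (7) factors over the components of $B$. We can create more components by split decomposition [15].

A *split* of a component is a partition of its vertices into sets $X$ and $Y$, each of size at least two. We require that the edges between them are exactly the pairs in $I\times J$, for a set of rows $I\subseteq X$ and a set of columns $J\subseteq Y$.

Given a split, add a state $v$ with $\Omega_v=J$, and replace $J$ by $v$ in $\Omega_i$ for every $i\in I$. All cycles still pass through 1, and old and new runs correspond bijectively. The new state is visited

$$
k_v=\sum_{\text{rows }i\in X}k_i-\sum_{\text{columns }j\in X}k_j
$$

times. Hence $M$, $S$ and $K$ are unchanged. The component is replaced by two smaller ones, each isomorphic to an induced subgraph of it.

### B. The classification

A *domino* consists of two 4-cycles that share one edge. A bipartite graph is *doubly chordal* if it has no induced domino and no induced cycle of length at least six.

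**Theorem 2.** For every network the following are equivalent.

- (a) The multiplicity has a product formula.
- (b) The entropy is of Shannon type.
- (c) The second derivatives of $S$ are rational functions.
- (d) The degree is one.
- (e) The jump graph is doubly chordal.

*Proof.* Stirling's formula gives (a)⇒(b), and differentiation gives (b)⇒(c).

(c)⇒(d). By (4), the forms ${\rm d}\log\pi_\rho$ are rational in $k$. Analytic continuation permutes the $d$ local solutions of (3) transitively and preserves these forms. Any two solutions therefore differ by a constant $t\in T/T_0$.

A local solution fills an open subset of $\bar V$, so $t\bar V=\bar V$. Since $R$ is homogeneous of degree one in $z_1$, this gives $R(tz)=R(z)$ identically. Comparing coefficients shows that $t^\rho=1$ for all runs. The two solutions thus coincide.

(d)⇒(e). An induced domino gives the minor $M(K_4)$. An induced cycle of length $2n\ge6$ gives a wheel or whirl of rank $n$, and hence a minor $M(K_4)$ or $U_{2,4}$. In both cases $d\ge2$, by (B3) and Theorem 1.

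(e)⇒(a). By a theorem of Bandelt and Mulder [16], a connected doubly chordal bipartite graph with at least two vertices has a vertex of degree one, or two vertices with the same neighbours. If the graph has at least four vertices, this gives a split. One side is either the vertex of degree one with its neighbour, or the two vertices with the same neighbours.

Splitting preserves (e), so we can continue until every component has at most three vertices. In (7), a component with one column contributes the factor 1. A component with row $i$ and columns $j,j'$ contributes $\binom{k_i}{k_j}$. ∎

The implication (e)⇒(d) also follows from [5]. The new part is the necessity of (e).

As an example, suppose that $\Omega_1$ contains all states and that the sample spaces are nested along the process. This means that $j\in\Omega_i$ implies $\Omega_j\subseteq\Omega_i$ for $i,j>1$. Then a product formula exists exactly when the sample spaces are totally ordered by inclusion.

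Indeed, every sample space then contains 1, so two incomparable ones produce a domino together with row 1. Conversely, each forbidden subgraph has two rows with incomparable neighbourhoods. This special case parallels the theorem of Radchenko and Rodriguez Villegas on independence polynomials of chordal graphs [17].

### C. Closed forms of higher degree

**Proposition 1.** If splits reduce the jump graph to components with $\beta\le4$, then the entropy has a closed form.

*Proof.* Work with the split network. The priors belonging to $k$ satisfy the stationarity equations

$$
k_j=\sum_{i:\,j\in\Omega_i}k_iq_j/Q_i.
$$

On a component $C$, these say that $q$ is a critical point of $\sum_jk_j\log q_j-\sum_ik_i\log Q_i$ on $U_C$.

In the variables $\log q_j$, the Hessian in direction $v$ is $-\sum_ik_i\operatorname{Var}_i(v)$, where the variance is taken under the jump law from $i$. It vanishes only if $v$ is constant on $C$. The critical point is therefore nondegenerate, and so are its conjugates over $F$.

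Nondegenerate critical points persist when the exponents are perturbed. By Huh's theorem and (B1), there are at most $\beta(C)$ of them. Hence the ratios of the priors in $C$ generate an extension of $F$ of degree at most four. The field $K$ lies in the compositum of these extensions, so $G$ is solvable. ∎

## IV. Staircases with bounded drop

### A. The processes

Suppose the steps have arbitrary heights and the ball cannot fall further than a fixed distance. We describe this by

$$
\Omega_1=\{1,\dots,W\},\qquad \Omega_i=\{a_i,\dots,i-1\},\qquad 1=a_2\le a_3\le\dots\le a_W,\quad a_i<i.
$$

We call every such network a *staircase with bounded drop*.

Cut the staircase at each state $s$ with $1<s<W$ and $a_{s+1}=s$. The state $s$ becomes the top of one piece and the bottom of the next. Each piece, with unrestricted restart, is a *segment*. After renumbering, a segment with $n$ states has $a_i\le i-2$ for $i\ge3$. We denote it by the word $a_4a_5\cdots a_n$.

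**Theorem 3.** The entropy of a staircase with bounded drop has a closed form if and only if each of its segments has degree at most four.

### B. The degree of segments

Suppose the states of a network can be listed so that every sample space is an interval. Then each $q_j$ and each $Q_i$ is a difference of two partial sums of the priors. The matroid is that of a graph, consisting of a path with one edge per state and a chord spanning each sample space. By (B3) we may merge parallel edges and suppress vertices of degree two.

For a segment with $n\ge3$ states, this leaves the cycle $0,1,\dots,n-1$ with the chords $\{a_i-1,\,i-1\}$ for $i=3,\dots,n$. Table I lists the cases we need.

| $n$ | segments | graph | $d$ |
|---|---|---|---|
| 4 | 2 | $K_4$ | 2 |
| 5 | 12, 22, 23 | wheels with hubs 0, 1, 2 | 3 |
| 6 | 112, 222, 233 | wheels with hubs 0, 1, 2 | 4 |
| 6 | 124, 224, 234 | prism on triangles 012 and 345, plus an edge | 5 |
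| 6 | 122 | prism on triangles 023 and 145, plus an edge | 5 |
| 6 | 223 | prism on triangles 025 and 134, plus an edge | 5 |
| 6 | 123 | $K_{3,3}$ plus the edge 02 | 6 |
| 7 | 1112, 2222, 2333 | wheels with hubs 0, 1, 2 | 5 |
| 7 | 2335 | see below | 7 |

*Table I. Degrees of segments. For $n\le6$, all words containing the letter 2 are listed.*

The degrees follow from Theorem 1 and (B2). A wheel with $r$ spokes has $\beta=r-1$, the prism has $\beta=4$, and $K_{3,3}$ has $\beta=5$. Contracting the added edge leaves a series-parallel graph, so that edge raises $\beta$ by one.

For the last row, remove the edge $\{0,n-1\}$. Every vertex $v\ge2$ then has exactly two earlier neighbours $u,u'$, and these are adjacent. In a uniformly random proper colouring with $x$ colours, let $c_v$ be the probability that $v$ has the colour of 0. Then

$$
c_v=\frac{1-c_u-c_{u'}}{x-2}.
$$

The full graph has chromatic polynomial $x(x-1)(x-2)^{n-2}(1-c_{n-1})$. Evaluating the rational functions $b_v=1-c_v$ at $x=1$ gives

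$$
b_0=0,\qquad b_1=1,\qquad b_v=b_u+b_{u'},\qquad d=b_{n-1}.
$$

For 2335 the sequence is $0,1,1,2,3,4,7$.

The same argument applies to a ball that falls at most two steps. On $W$ states its degree is the $(W-1)$th Fibonacci number, so it grows exponentially.

### C. Proof of Theorem 3

At a cut state $s$, take $Y$ to consist of the rows $s+1,\dots,W$ and the columns $s,\dots,W$. Only row 1 joins $Y$ to the remaining vertices, so this is a split. The two new components are the jump graphs of the two pieces. Repeating this produces the jump graphs of the segments. If all their degrees are at most four, Theorem 1 and Proposition 1 give a closed form.

For the converse, each segment is a face: force all states up to its bottom, and delete the states above it. By Lemma 1, it suffices to show that a segment of degree at least five has an unsolvable group.

If no $a_i$ equals 2, then vertex 1 of the graph has degree two. Suppressing it gives the graph of the segment obtained by deleting state 2. This face has the same degree. Repeating the step, we may assume that the word contains a 2.

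**Six or fewer states.** By Table I, the segment has $n=6$ and degree five or six. In the five cases of degree five, deleting the top state gives degree three, so Lemma 1(3) applies. The remaining segment, 123, is treated in Appendix B.

**Seven or more states.** First suppose $a_6=1$. The first $i$ with $a_i>1$ has $a_i=2$. Keeping only the states $1,\dots,6$ and $i$ gives 1112. This has degree five and a face 12 of degree three.

Now suppose $a_6>1$. The word of the lowest six states then contains a 2. We are done by the previous case unless this word is 112, 222 or 233. Delete all states above 7. The possibilities are as follows.

- The words 1122, 1123, 1124, 2223, 2224 and 2334 become 122, 123, 124, 223, 224 and 234 when state 5 is deleted.
- The words 1125 and 2225 become 124 and 224 when state 4 is deleted.
- The words 2222 and 2333 have degree five, and faces 22 and 23 of degree three.
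- The word 2335 has degree seven, and a face 233 of degree four.

In each case Lemma 1 shows that the group is unsolvable. ∎

### D. Summary of staircases with bounded drop

Among the segments whose word contains a 2, exactly seven have a closed form. They are those in the first three rows of Table I.

**Corollary 1.**

1. Remove the single jump $W\to1$ from the complete staircase with $W\ge4$. The degree becomes $W-2$, and the entropy has a closed form exactly when $W\le6$.
2. Let the ball fall at most $m$ steps, where $2\le m\le W-2$. The entropy has a closed form exactly when $(W,m)$ is $(4,2)$, $(5,2)$, $(5,3)$ or $(6,4)$.
3. Among the networks on $W$ states with unrestricted restart, the fraction with a closed form tends to zero as $W\to\infty$.

*Proof.* The graph in the first statement is a wheel with $W-1$ spokes. The first two statements can now be read off from the seven segments.

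For the third, allow each downward jump independently with probability $1/2$. All sample spaces are nonempty with probability at least $\prod_{i\ge1}(1-2^{-i})>0$. Conditioning on this event gives the uniform distribution on the networks considered.

Five given states, together with state 1, induce the segment 234 with probability $2^{-15}$. Disjoint sets of five states do so independently. This face therefore occurs with probability tending to one. ∎

The equation behind the first statement is easy to write down. Here $\tilde R=\prod_{i=2}^W(1+z_i)-z_W$. With $\tau=k_1(1+z_W/\tilde R)$, the equations (3) give $z_i=k_i/(\tau-k_i)$ for $1<i<W$, and

$$
(\tau-k_1)\,\tau^{W-2}=(\tau-k_1+k_W)\prod_{i=2}^{W-1}(\tau-k_i).
$$

On the complete staircase the corresponding equation is just $\tau=k_1$.

## V. Composed processes

In [1], two staircases are composed by substituting a copy of one for each step of the other. This makes sense for any network.

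The *composition with $m$ steps* has states $(i,a)$ with $1\le a\le m$, and its bottom state is $(1,1)$. From $(i,a)$ the process can reach every $(i,b)$ with $b<a$. If $i>1$ or $(i,a)=(1,1)$, it can also reach every $(j,b)$ with $j\in\Omega_i$. A run of the composition thus consists of a run of the original network and a nonempty set of copies of each of its states, including $(1,1)$.

**Theorem 4.** Let $m\ge6$. The composition of a network with $m$ steps has a closed-form entropy if and only if the network is the complete staircase.

*Proof.* The composition of a complete staircase is a complete staircase, so (1) applies. For any other network there are two cases.

*Some run $\rho$ contains a state $i>1$ such that $\rho\setminus\{i\}$ is not a run.* Force $(j,1)$ for each $j\in\rho\setminus\{i\}$. Keep $r$ copies of $i$, and delete all other states. The runs of this face correspond to the nonempty subsets of the $r$ copies.

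They are the runs of a staircase on $r+1$ states in which only the restart $1\to1$ is forbidden. For $r\ge3$, the graph of Section IV B is a wheel with $r$ spokes. The choices $r=6$ and $r=4$ give a face of degree five that has a face of degree three. Lemma 1 applies.

*Removing a state $i>1$ from a run always leaves a run.* Then $\{1\}$ and all sets $\{1,i\}$ are runs. If all sets $\{1,i,j\}$ were runs too, the network would be the complete staircase. So choose $i,j$ with no jump between them.

Keep the bottom state, $r$ copies $x_1,\dots,x_r$ of $i$, and two copies $y_1,y_2$ of $j$. This face consists of two staircases with a common bottom and unrestricted restart. In the order $y_2,y_1,1,x_1,\dots,x_r$, all sample spaces are intervals.

For $r\ge2$ the graph reduces to a wheel with $r+1$ spokes. Its hub is the vertex between the edges $y_1$ and $1$. The degree is therefore $r$. Taking $r=5$ and $r=3$, Lemma 1 applies again. ∎

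The bound six cannot be replaced by five. For the network $\Omega_1=\{2\}$, $\Omega_2=\{1\}$ and $m=5$, the upper copies of state 1 enter $R$ as separate factors $1+z$, which are solved rationally. The rest is the first case above with $r=5$, and has degree four.

In that first case, (3) reduces to $1-k_1/\tau=\prod_{i>1}(1-k_i/\tau)$. This is Darroch's equation for the multiple-recapture census [18].

## VI. Conclusions

For SSR processes with a single bottom state, the binomial formula of [1] extends exactly to the networks with a doubly chordal jump graph. For all other networks the entropy is not of Shannon type, and (5) gives the degree of the equations that replace the formula. Radicals solve some further cases, but they fail for almost all networks with unrestricted restart. They already fail for a seven-state staircase with one jump missing. Computing entropies class by class will therefore usually have to mean solving (3) implicitly or numerically.

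Closed forms have been classified here only for the two families in Theorems 3 and 4. For arbitrary networks, Proposition 1 gives a sufficient condition, and we have not proved that it is necessary.

## Appendix A: Closed forms and the Galois group

We prove Lemma 1. Let $N$ be the normal closure of $K/F$.

**Part 1.** This goes back to Liouville and Ritt; see [19]. If $G$ is solvable, the $\pi_\rho$ are given by radicals, and $S=-k_1\sum_\rho\pi_\rho\log\pi_\rho$.

Conversely, suppose $S$ has a closed form. The fields in its tower are closed under differentiation. By (4), adjoining further exponentials gives a tower $F=F_0\subset\dots\subset F_r$ with $K\subseteq F_r$.

Consider a step $F_{i+1}=F_i(\theta)$ in which $\theta$ is algebraic, of degree $e$. If $\theta=\log f$, then $e\theta-\operatorname{Tr}\theta$ has zero derivatives, so $\theta\in F_i$. If $\theta=\exp f$, then $\theta^e/\operatorname{Norm}\theta$ has zero derivatives, so $\theta^e\in F_i$. Every step is thus purely transcendental or cyclic.

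Each of the groups $\operatorname{Gal}(NF_i/F_i)\le G$ therefore contains the commutator subgroup of its predecessor. Hence the last term of the derived series of $G$ fixes $K$. Being normal in $G$, it fixes $N$, so it is trivial.

**Part 2.** It suffices to treat a facet, with span $D'$ and fields $F'\subseteq K'$. Choose a linear combination $y$ of the $\pi_\rho$ whose restriction $y'$ to the facet generates $K'/F'$. Write the minimal polynomial of $y$ as $P(k,Y)$, with coprime polynomial coefficients. Its restriction to $D'$ is nonzero, and by continuity it has $y'$ as a root.

Extend the valuation of $F$ along $D'$ to $N$. The residue field is a Galois extension of $F'$, and its group is a quotient of the decomposition subgroup of $G$ [20]. By Gauss's lemma, $P$ factors into primitive linear factors over the valuation ring. So its restriction to $D'$ splits over the residue field. That field therefore contains a normal closure of $K'/F'$.

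**Part 3.** By part 2, the degree of a face divides $|G|$. By Galois's theorem, a solvable transitive group of prime degree $d$ has order dividing $d(d-1)$. But $3\nmid20$ and $4\nmid42$. ∎

## Appendix B: The segment 123

The runs of this segment correspond to all subsets of $\{2,\dots,6\}$ except $\{5\}$, $\{6\}$, $\{5,6\}$ and $\{2,6\}$. With $P=(1+z_3)(1+z_4)$,

$$
\tilde R=(1+z_2)(1+z_5)(1+z_6)P-z_5(1+z_6)-z_6(1+z_2).
$$

The runs generate $\mathbb Z^6$, so $K=F(z)$. Put

$$
\alpha=\frac{k_1z_5(1+z_6)}{\tilde R},\qquad
\gamma=\frac{k_1z_6(1+z_2)}{\tilde R},\qquad
\tau=k_1+\alpha+\gamma,\qquad y_i=\frac{z_i}{1+z_i}.
$$

The equations (3) become

$$
k_2=y_2(k_1+\alpha),\quad k_3=y_3\tau,\quad k_4=y_4\tau,\quad
k_5=y_5\tau-\alpha,\quad k_6=y_6(k_1+\gamma)-\gamma.
$$

Hence $K=F(\alpha,\gamma)$. The definitions give $\alpha P=\tau y_5(1-y_2)$ and $\gamma P=\tau y_6(1-y_5)$. Therefore

$$
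P=\frac{(\alpha+k_1-k_2)(\alpha+k_5)}{\alpha(\alpha+k_1)}
=\frac{(\gamma+k_1-k_5)(\gamma+k_6)}{\gamma(\gamma+k_1)}
=\frac{\tau^2}{(\tau-k_3)(\tau-k_4)}. \tag{8}
$$

Let $E=\mathbb C(k_1,k_2,k_5,k_6)$. The first two fractions define double covers of the $P$-line over $E$. The product of the two branch points is $(k_1-k_2-k_5)^2/k_1^2$ for the first cover, and $(k_1-k_5-k_6)^2/k_1^2$ for the second. These differ, so the fibre product $\Gamma$ of the two covers is geometrically irreducible.

Set $\eta=\tau^2/P-\tau^2$. The last fraction in (8) gives

$$
\eta=k_3k_4-(k_3+k_4)\,\tau. \tag{9}
$$

Since $k_3+k_4$ and $k_3k_4$ are algebraically independent over $E$, the point $(\alpha,\gamma)$ is not algebraic over $E$. It is thus a generic point of $\Gamma$.

We claim that $E(\alpha,\gamma)=E(\tau,P)$. Otherwise $\alpha$ and $\gamma$ are both quadratic over $E(\tau,P)$, with minimal polynomials given by (8). Taking traces in $\alpha+\gamma=\tau-k_1$ then yields

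$$
2\tau(P-1)=k_6-k_2.
$$

The left side is positive on $\mathcal C^\circ$, while the right side is negative near the run $\{1,2\}$. This proves the claim.

Consequently $(\tau,\eta)$ maps $\Gamma$ birationally onto a geometrically irreducible plane curve, of some degree $\delta$. The field $K$ is generated over $F$ by one of the points where this curve meets the generic line (9). In particular $\delta\ge d=6$.

The uniform position theorem [21] states that, in characteristic zero, the points of a generic hyperplane section of an irreducible curve have the full symmetric group as Galois group. The field $F$ is quadratic over $E(k_3+k_4,\,k_3k_4)$, so the group over $F$ still contains $A_\delta$. Thus $\delta=6$ and $G\supseteq A_6$, which is not solvable. ∎
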